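# Quantile Crossing in Function-on-Function Geometric Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fitted regression quantiles of a scalar response often cross. This paper determines when crossing occurs in function-on-function (FoF) geometric quantile regression, where it means that the fitted quantile is not a monotone map of its index. In the linear model with independent errors, we derive an explicit asymptotic formula for the worst loss of monotonicity over the entire open unit ball of indices. Without smoothing or truncation of the response, the formula depends only on the design, and the region free of crossing is asymptotically a dilated Voronoi cell. As a result, adding predictor components removes crossing. With $n$ curves and $p$ Gaussian components, the probability of crossing at a new predictor falls from one to zero as $p/\log n$ passes the explicit constant $2.422\ldots$. For fixed $p$ and Gaussian errors, smoothing the loss removes crossing at the critical bandwidth order $(\log n)^{3/2}/n$. We find the limiting crossing probability in both transitions.

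*Key words and phrases:* Functional data, Geometric quantile, Phase transition, Quantile crossing, Voronoi cell.

## 1. Introduction

Geometric quantiles (Chaudhuri, 1996; Chakraborty and Chaudhuri, 2014) describe a random curve by a monotone map from the open unit ball of a Hilbert space onto that space. The images of concentric spheres are disjoint quantile contours, and the inverse map assigns a rank to every curve. Linear regression based on these quantiles was studied by Chakraborty (2003) for vector responses. Li, Wan, Yu and Zhou (2026) recently developed a sieve version for functional predictors and responses, together with a smoothed loss for distributed computation.

Their estimator is computed separately at each index, and its convergence rates are established one index at a time. It is therefore unclear whether the fitted curves at a given predictor form a monotone map at all. Convergence rates cannot settle this, since monotonicity compares indices that are arbitrarily close.

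For scalar responses, this is the quantile crossing problem. Bassett and Koenker (1982) proved monotonicity at the design mean. Neocleous and Portnoy (2008) obtained asymptotic monotonicity elsewhere along grids of levels that are not too fine. Fernandes, Guerre and Horta (2021) showed that a smoothed estimator is strictly increasing at the design mean, and observed numerically that smoothing helps at other points. Crossing can also be removed by constraints (Bondell, Reich and Wang, 2010) or by rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010). To our knowledge, no corresponding analysis exists for linear geometric quantile regression.

### 1.1 The contributions

Our main contribution is a two-sided formula for the monotonicity of the fitted map. It covers all pairs of indices, including extreme ones, and permits nearly $\sqrt n$ predictor components. It shows how the predictor dimension, the response truncation and the bandwidth each affect crossing.

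We then use the formula to locate two sharp transitions, one in the predictor dimension and one in the bandwidth. Beyond either transition, the unconstrained estimator is a strictly monotone homeomorphism with probability tending to one. It then yields disjoint contours and unique conditional ranks without any correction.

The mechanism differs from the scalar case, in which a regression quantile interpolates as many observations as it has parameters. Functional errors are well separated, so at most one observed curve can be close to the fit at any index. That curve acts as a fulcrum: moving the fit at the design mean moves it in the opposite direction on the far side of the curve's predictor. Isolating one observation in this way is related to the leave-one-out method of El Karoui et al. (2013). Separation of random points was used by El-Mhamdi et al. (2023) to obtain smoothness near a geometric median.

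### 1.2 Organization of the article

Section 2 defines the estimator and a measure of its monotonicity. Section 3 gives the general formula and the transition in the predictor dimension. Section 4 treats smoothing and response truncation, and Section 5 concludes. All proofs follow in the Supplementary Materials.

## 2. Crossing of geometric regression quantiles

### 2.1 Notation

Let $\mathcal H$ be a real separable Hilbert space, and let $\Pi$ be the orthogonal projection onto a closed subspace $\mathcal V\ne\{0\}$. We write $(v\otimes z)z'=\langle z,z'\rangle v$ and $\|v\wedge w\|^2=\|v\|^2\|w\|^2-\langle v,w\rangle^2$. Maps from $\mathbb R^{p+1}$ to $\mathcal V$ carry the Hilbert–Schmidt norm, and other operators carry the operator norm. For $w\ne0$, put
$$U(w)=\frac{w}{\|w\|},\qquad A(w)=\frac{I-U(w)\otimes U(w)}{\|w\|}.$$

### 2.2 Model and estimation

Let $x_i\in\mathbb R^p$ contain the first $p$ coefficients of the $i$th predictor curve in a fixed basis. We consider
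$$Y_i=\beta x_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $\beta:\mathbb R^p\to\mathcal V$ is linear. The errors are independent copies of $\varepsilon\in\mathcal H$, are independent of the design, and absorb the intercept. The subspace $\mathcal V$ is the response sieve, so $\mathcal V=\mathcal H$ means no truncation. All these objects may depend on $n$.

Li et al. (2026) simulate from a linear FoF model with a Gaussian predictor $X$. When $\mathcal V=\mathcal H$, such a model has the form (2.1) for every $p$, because $X-\mathbb E(X\mid x)$ is independent of $x$ and its contribution can be moved into the error.

Let $K_0(w)=\|w\|$. For $h>0$, the smoothed norm of Li et al. (2026) is
$$K_h(w)=\begin{cases}\|w\|^2/h-\|w\|^3/(3h^2)+h/3,&\|w\|<h,\\ \|w\|,&\|w\|\ge h.\end{cases}$$
It is convex and 1-Lipschitz. Its gradient is $w/\omega(\|w\|)$, where $\omega(r)=h^2/(2h-r)$ for $r<h$ and $\omega(r)=r$ for $r\ge h$. The function $\omega$ is continuous and increasing, and $\omega(r)\ge\max(r,h/2)$.

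For $\tau$ in $\mathcal B=\{\tau\in\mathcal V:\|\tau\|<1\}$, the fitted quantile is
$$\hat Q_\tau=\arg\min_{f}\sum_{i=1}^n\big\{K_h(Y_i-f(x_i))+\langle\tau,Y_i-f(x_i)\rangle\big\},\tag{2.2}$$
where $f$ ranges over affine maps from $\mathbb R^p$ to $\mathcal V$. This is their sieve estimator with linear links and an intercept, unsmoothed if $h=0$ and smoothed otherwise.

### 2.3 Monotonicity margin

For $y\in\mathcal V$, define
$$F(y)=\Pi\,\mathbb EU(y-\varepsilon),\qquad J(y)=\Pi\,\mathbb EA(y-\varepsilon)|_{\mathcal V},\qquad \lambda(y)=\inf_{v\in\mathcal V,\ \|v\|=1}\langle v,J(y)v\rangle .$$
The population counterpart of (2.2) is $Q_\tau(x)=\beta x+F^{-1}(\tau)$, which is strictly monotone in $\tau$ by Lemma 1 below. We define the *monotonicity margin* at $x$ by
$$\mu_n(x)=\inf_{\tau\ne\tau'\in\mathcal B}\frac{\langle\hat Q_{\tau'}(x)-\hat Q_\tau(x),\tau'-\tau\rangle}{\langle Q_{\tau'}(x)-Q_\tau(x),\tau'-\tau\rangle}.\tag{2.3}$$
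The fit *crosses* at $x$ if some numerator is negative, that is, if $\mu_n(x)<0$. For a scalar response, this is the usual definition. When there is no crossing, $r\mapsto\langle\hat Q_{ru}(x),u\rangle$ is nondecreasing for every unit direction $u$.

## 3. Asymptotic properties of the fitted quantile map

### 3.1 Fixed design

Let $\bar x$ and $\hat\Sigma$ be the sample mean and covariance matrix of the $x_i$, with divisor $n$. Put
$$\xi(x)=\hat\Sigma^{-1/2}(x-\bar x),\qquad z(x)=(1,\xi(x)^\top)^\top,\qquad z_i=z(x_i).$$
The following assumptions are used, with $\delta\in(0,1/6)$ fixed.

**A₁** For every $k\ge1$ there is a constant $C_k$ such that, for all large $n$, $\mathbb E\|\varepsilon\|^k\le C_k$ and $\sup_{y\in\mathcal H}\mathbb E\|y-\varepsilon\|^{-k}\le C_k$.

**A₂** The matrix $\hat\Sigma$ is invertible, and $\max_i\|z_i\|\le M:=n^{1/4-\delta}$.

**A₃** The bandwidth satisfies $0\le h\le n^{-\delta}$.

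Assumption A₁ expresses that the response is functional. It holds for every Gaussian error of infinite rank, since the projection on $k+1$ eigenfunctions has a bounded density. It continues to hold if such responses are replaced by their first $L_n\to\infty$ basis coefficients. Assumption A₂ is a leverage bound, and Assumption A₃ includes the unsmoothed estimator.

Let $d_j=\|(I-\Pi)Y_j\|=\|(I-\Pi)\varepsilon_j\|$ be the truncation residual of the $j$th curve. Set
$$\nu_j=n\,\omega(d_j)\,\lambda(\Pi\varepsilon_j),\qquad \Gamma_n(x)=\max_{j\le n}\frac{\langle z(x),z_j\rangle}{\|z_j\|^2+\nu_j},\qquad \Lambda(x)=1+\max_{j\le n}\frac{\|z(x)\|}{\|z_j\|}.$$

**Theorem 1.** *Under Assumptions A₁–A₃, there is $c>0$, depending only on $\delta$, such that the following holds with probability tending to one, uniformly over designs. The minimizer in (2.2) exists and is unique for every $\tau\in\mathcal B$. For every $x$ with $\|z(x)\|\le M$,*
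$$\big|\mu_n(x)-\{1-\Gamma_n(x)\}\big|\le n^{-c}\Lambda(x).\tag{3.1}$$
*For every such $x$ with $\mu_n(x)>0$, the map $\tau\mapsto\hat Q_\tau(x)$ is a strictly monotone homeomorphism of $\mathcal B$ onto $\mathcal V$.*

Suppose that $h=0$ and $\mathcal V=\mathcal H$. Then every $\nu_j$ vanishes, and $\Gamma_n$ does not involve the error distribution. Moreover,
$$\Gamma_n(x)\le1\iff \|\xi(x)/2\|\le\|\xi(x)/2-\xi(x_j)\|\quad\text{for all }j.$$
Up to the error in (3.1), the region free of crossing is therefore the Mahalanobis Voronoi cell of $\bar x$ among the design points, dilated by a factor of two about $\bar x$. Equivalently, the open ball with diameter $[\bar x,x]$ contains no design point. This is the neighbor relation of Gabriel and Sokal (1969), and it can be checked before any response is observed.

**Remark 1.** The crossing exhibited in the proof is local, and occurs among indices at which one curve is fitted almost exactly. If $h=0$ and $\mathcal V=\mathcal H$, the reversal there takes place in every direction, including the radial one. The same criterion thus governs the weaker requirement of monotonicity along all rays $\tau=ru$.

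### 3.2 Gaussian predictors

We next evaluate the fit at a new predictor $x_0$.

**A₄** The vectors $x_0,x_1,\dots,x_n$ are independent draws from a nondegenerate Gaussian law on $\mathbb R^p$, independent of the errors, and $1\le p\le n^{1/2-3\delta}$.

Let $\Phi$ be the standard normal distribution function, and put
$$\varphi=\frac{1+\sqrt5}{2},\qquad c_*=\frac32\log\varphi-\frac1{2\varphi}=0.4128\ldots.$$

**Theorem 2.** *Suppose that Assumptions A₁ and A₄ hold, that $\mathcal V=\mathcal H$, and that $nh=o(\sqrt p)$. Then $\mathbb P\{\mu_n(x_0)=0\}\to0$ and*
$$\mathbb P(\text{the fit crosses at }x_0)=\Phi\left(\frac{\sqrt2\,\varphi\,(\log n-c_*p)}{\sqrt p}\right)+o(1).$$

Crossing thus has probability tending to one if $\limsup p/\log n<1/c_*=2.422\ldots$, and tending to zero if $\liminf p/\log n>1/c_*$. For fixed $p$, more data make crossing certain in the limit. More predictor components remove it, even if they are unrelated to the response, because in high dimension the ball with diameter $[\bar x,x_0]$ is likely to be empty.

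## 4. Smoothing and response truncation

Smoothing and truncation enter Theorem 1 through the terms $\nu_j$. A very small amount of either prevents crossing.

**Theorem 3.** *Suppose that Assumptions A₁, A₃ and A₄ hold. Suppose also that, for some $\epsilon>0$, $\max(h,\min_jd_j)\ge n^{-1+\epsilon}$ with probability tending to one. Then $\mu_n(x_0)\to1$ in probability.*

For Gaussian errors, the critical bandwidth can be found exactly.

**Theorem 4.** *Suppose that Assumption A₄ holds with $p$ fixed, and that $\mathcal V=\mathcal H$. Let $\varepsilon$ have a fixed Gaussian law whose covariance operator $\Sigma$ has infinite rank and largest eigenvalue $\sigma_1^2$. If*
$$\frac{nh}{(\log n)^{3/2}}\cdot\frac{\operatorname{tr}\Sigma-\sigma_1^2}{\sqrt2\,\sigma_1^3}\to a\in[0,\infty),$$
*then $\mathbb P\{\mu_n(x_0)=0\}\to0$, and the probability that the fit crosses at $x_0$ tends to $\mathbb P(\chi_p^2>a)$.*

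The logarithmic factor arises because the last crossings to disappear are caused by outlying curves, near which the population loss is flattest.

**Remark 2.** A fixed point of the distributed surrogate iteration of Li et al. (2026) satisfies the first-order condition of (2.2) for the pooled sample. With linear links and given bases, our theorems therefore apply to it, with $n$ the total sample size. The bandwidths required by their Theorem 4 exceed $n^{-1/4}$, far above the critical order found here.

## 5. Conclusion

In linear FoF geometric quantile regression, crossing is caused by one observation at a time and admits an explicit asymptotic description. For Gaussian predictors, it is removed by a logarithmic number of predictor components, or by a bandwidth or truncation residual slightly larger than $1/n$.

The results concern the location model (2.1) with given bases. They do not cover heteroscedastic errors, nonlinear links, errors of fixed finite rank, or bases estimated from the same sample.

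## Supplementary Materials

By equivariance, we take $\beta=0$. Throughout, $n$ is large, and $C$ and $c_0$ are positive constants that may change from line to line. With $\bar z=(1,0,\dots,0)^\top$, the standardization gives
$$\frac1n\sum_i z_i=\bar z,\qquad \frac1n\sum_i z_iz_i^\top=I,\qquad p+1\le M^2 .$$
In particular, $\Gamma_n(x)>0$.

### S1. The population map

**Lemma 1.** *The map $F$ is a $C^1$ diffeomorphism of $\mathcal V$ onto $\mathcal B$. Its derivative $J$ is bounded and Lipschitz, and*
$$\langle v,J(y)v\rangle\ge c_0\,\frac{\|v\|^2+\|y\wedge v\|^2}{(1+\|y\|)^3},\qquad y,v\in\mathcal V.\tag{S1}$$

*Proof.* We have $\|A(w)\|\le\|w\|^{-1}$ and
$$\|A(w)-A(w')\|\le C\|w-w'\|(\|w\|^{-2}+\|w'\|^{-2}),\qquad \|U(w+v)-U(w)-A(w)v\|\le C\frac{\|v\|^2}{\|w\|^2}.$$
By A₁, $J$ is therefore the derivative of $F$, and is bounded and Lipschitz.

Choose $r_1$ with $\mathbb P(\|\varepsilon\|>r_1)\le1/4$. The points of norm at most $r_1$ within distance $r_0\le r_1$ of a given line are covered by $Cr_1/r_0$ balls of radius $2r_0$. Each ball has probability at most $4C_2r_0^2$. For a small fixed $r_0$ and every line $\mathcal L$, the event $\{\|\varepsilon\|\le r_1,\ \operatorname{dist}(\varepsilon,\mathcal L)\ge r_0\}$ thus has probability at least $1/2$. Take $\mathcal L=y+\mathbb Rv$ with $\|v\|=1$. On this event,
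$$\langle v,A(y-\varepsilon)v\rangle=\frac{\operatorname{dist}(\varepsilon,\mathcal L)^2}{\|y-\varepsilon\|^3}\ge\frac{\max(r_0,\|y\wedge v\|-r_1)^2}{(\|y\|+r_1)^3}.$$
This proves (S1).

It follows that $F$ is injective and a local diffeomorphism. Its range is open and $\|F\|\le1$, so the range lies in $\mathcal B$. For $\tau\in\mathcal B$, the convex function $\mathbb E\|y-\varepsilon\|-\langle\tau,y\rangle$ is coercive, and its minimizer solves $F(y)=\tau$. ∎

### S2. Rescaling and uniform bounds

Put $\eta=M^2/\sqrt n=n^{-2\delta}$ and $b=n^\kappa$, with $0<\kappa\le\delta$. We write $f\lesssim g$, or $f=\tilde O(g)$, if $\|f\|\le Cb^mg$ for an absolute exponent $m$ that does not depend on $\kappa$. Only finitely many such exponents occur. We fix $\kappa$ so small that every $\tilde O(\eta)$ term below is eventually at most $b^{-2}$.

Let $\chi(r^2)$ be the convolution of $|r|$ with a smooth even density supported on $1/2\le|r|\le1$. This convolution is constant near zero, so $\chi$ is smooth. The auxiliary loss $\tilde K(w)=b^{-1}\chi(b^2\|w\|^2)$ is smooth, convex and 1-Lipschitz, and equals $\|w\|$ when $\|w\|\ge1/b$.

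Call $y\in\mathcal V$ *central* if $\|y\|\le4b$, and *extreme* otherwise. For central $y$, put $R=1$, $u=0$ and $T=I$. For extreme $y$, put
$$R=\|y\|,\qquad u=y/R,\qquad T=I+(R-1)\,u\otimes u.\tag{S2}$$
In both cases, define for $v\in\mathcal V$
$$\ell_y(v,e)=R\{\tilde K(y+Tv-e)-\langle u,y+Tv-e\rangle\},\qquad m_y=RT\{F(y)-u\},\qquad G_y=RTJ(y)T.$$
Derivatives of $\ell_y$ are taken in $v$. Let $V_i=\nabla\ell_y(0,\varepsilon_i)-m_y$ and $W_i=\nabla^2\ell_y(0,\varepsilon_i)-G_y$.

**Lemma 2.** *Uniformly in $y$, we have $\|G_y\|+\|G_y^{-1}\|\lesssim1$, and the first three derivatives of $\ell_y(\cdot,e)$ are $\tilde O(1)$ for $\|v\|\le1/4$ and $\|e\|\le b$. With probability tending to one,*
$$\max_i\|\varepsilon_i\|\le b^{1/6},\qquad\min_{i\ne j}\|\varepsilon_i-\varepsilon_j\|>6/b,\tag{S3}$$
*and, simultaneously for all $y$,*
$$\sum_k\Big\|\frac1n\sum_iz_{ik}V_i\Big\|^2+\sum_k\Big\|\frac1n\sum_iz_{ik}W_i\Big\|^2\lesssim\frac{M^2}{n},\qquad \sum_{k,l}\Big\|\frac1n\sum_iz_{ik}z_{il}W_i\Big\|^2\lesssim\eta^2.\tag{S4}$$

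*Proof. Step 1: deterministic bounds.* For central $y$, these follow from Lemma 1 and the definition of $\tilde K$. For extreme $y$, (S1) gives $G_y\succeq c_0I$. With the notation (S2) and any $R\ge1$,
$$\|RT\{U(y-e)-u\}\|\le2\|e\|+2\|e\|^2,\qquad\|RTA(y-e)T\|\le8(1+\|e\|)^2+\frac{8\|e\|^3}{\|y-e\|}.\tag{S5}$$
The first bound uses $\|U(y-e)-u\|\le2\|e\|/R$ and $|\langle U-u,u\rangle|=\|U-u\|^2/2$. For the second, if $\|e\|\le R/2$, use $\langle v,A(w)v\rangle=\|w\wedge v\|^2/\|w\|^3$ and $\|(y-e)\wedge Tv\|\le R(1+\|e\|)\|v\|$. If $\|e\|>R/2$, use $\|T\|=R$. By A₁, (S5) yields $\|G_y\|\le C$.

For extreme $y$, $\|v\|\le1/4$ and $\|e\|\le b$, direct calculation gives
$$\ell_y(v,e)=\frac{q}{s+\sqrt{s^2+q/R^2}},\qquad s=1+\langle u,v\rangle-\frac{\langle u,e\rangle}{R},\quad q=\|v-e\|^2-\langle u,v-e\rangle^2.\tag{S6}$$
The fraction is smooth in $(s,q,1/R)$ on $[1/2,3/2]\times[0,4b^2]\times[0,1]$, with partial derivatives up to order three of size $\tilde O(1)$. This proves the derivative bounds.

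*Step 2: centering.* Assertion (S3) follows from A₁ with $k$ large and a union bound. Let $f_\theta(e)$, with $\theta=(y,v_1,v_2)$ and unit vectors $v_1,v_2\in\mathcal V$, be either
$$\langle v_1,\nabla\ell_y(0,e)\rangle\,\mathbb I(\|e\|\le b)\qquad\text{or}\qquad\langle v_1,\nabla^2\ell_y(0,e)v_2\rangle\,\mathbb I(\|e\|\le b).$$
Outside the event $\{\|\varepsilon\|>b\}\cup\{\|y-\varepsilon\|\le1/b\}$, which has probability $O(n^{-2})$, $f_\theta(\varepsilon)$ equals the integrand defining $\langle v_1,m_y\rangle$ or $\langle v_1,G_yv_2\rangle$. These integrands are bounded in $L^2$, by A₁ and (S5). Hence $\mathbb Ef_\theta(\varepsilon)$ differs from the corresponding population quantity by $\tilde O(1/n)$.

*Step 3: fluctuations.* Treat central and extreme $y$ separately, writing $y^\circ=y$ and $y^\circ=u$, respectively. Let
$$a(\theta)=\big(1/R,\ \|y^\circ\|^2,\ \langle y^\circ,v_1\rangle,\ \langle y^\circ,v_2\rangle,\ \langle v_1,v_2\rangle\big).$$
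Apply the chain rule to the formula for $\tilde K$ or to (S6). It shows that, for each fixed $e$, $f_\theta(e)$ is an $\tilde O(1)$-Lipschitz function of the eight numbers $a(\theta)$, $\langle y^\circ,e\rangle$, $\langle v_1,e\rangle$ and $\langle v_2,e\rangle$.

For deterministic weights $\rho_i$, put $Z=\sup_\theta\sum_i\rho_i\{f_\theta(\varepsilon_i)-\mathbb Ef_\theta(\varepsilon)\}$. The class is symmetric, so $Z$ is also the supremum of the absolute value. Use Gaussian symmetrization, and then the Sudakov–Fernique inequality conditionally on the errors. This gives
$$\mathbb EZ\lesssim\mathbb E\sup_\theta\sum_i\rho_i\big\{\langle g_{i0},a(\theta)\rangle+g_{i1}\langle y^\circ,\varepsilon_i\rangle+g_{i2}\langle v_1,\varepsilon_i\rangle+g_{i3}\langle v_2,\varepsilon_i\rangle\big\}\lesssim\Big(\sum_i\rho_i^2\Big)^{1/2},$$
where the multipliers are independent and standard Gaussian. The last step is the Cauchy–Schwarz inequality. Since $|f_\theta|\lesssim1$, the Efron–Stein inequality then yields $\mathbb EZ^2\lesssim\sum_i\rho_i^2$.

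Take $\rho_i=z_{ik}/n$ and sum over $k$. Then take $\rho_i=z_{ik}z_{il}/n$ and sum over $k,l$. The total squared weights are at most $M^2/n$ and $M^4/n=\eta^2$, respectively. Markov's inequality, at the cost of one more factor $b$, proves (S4). ∎

Sections S3 and S4 are deterministic arguments on the event of Lemma 2.

### S3. Increments of the estimator

Fix $y$ and write $G=G_y$. Call $j$ *exceptional* if $\|\varepsilon_j-y\|\le3/b$. By (S3), there is at most one exceptional observation, and there is none if $y$ is extreme. Parametrize affine maps and indices by
$$f(x)=y+T\Delta z(x),\qquad \tau=F(y)+(RT)^{-1}t,$$
where $\Delta:\mathbb R^{p+1}\to\mathcal V$ is linear and $t\in\mathcal V$.

Let $\mathcal D=\{\|\Delta\|\le b^{m_0}M/\sqrt n\}$, with the absolute constant $m_0$ chosen below. On $\mathcal D$, we have $\|\Delta z\|\le1/b$ whenever $\|z\|\le M$. All nonexceptional residuals then have norm at least $2/b$, where $K_h=\tilde K$. Up to an additive constant, $R/n$ times the objective in (2.2) therefore equals, on $\mathcal D$,
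$$L(\Delta)+\frac1nk(\Delta z_j)-\langle m_y+t,\Delta\bar z\rangle,\tag{S7}$$
where
$$L(\Delta)=\frac1n\sum_{i\ne j}\ell_y(\Delta z_i,\varepsilon_i),\qquad k(v)=K_h(y+v-\varepsilon_j).$$
If no observation is exceptional, $L$ includes all $i$ and $k$ is absent.

**Lemma 3.** *For all sufficiently small $t$, problem (2.2) has a unique solution, and it lies in $\mathcal D$. Let $\Delta$ and $\Delta+D$ be the solutions at $0$ and $t$, and let $g$ and $g'$ be the subgradients of $k$ in their first-order conditions. Put $w=\|z_j\|^2(g'-g)/n$. For $z=z(x)$ with $\|z\|\le M$,*
$$Dz=G^{-1}(t-\gamma w)+\tilde O(\eta)\Big(\|t\|+\frac{\|z\|}{\|z_j\|}\|w\|\Big),\qquad\gamma=\frac{\langle z,z_j\rangle}{\|z_j\|^2}.\tag{S8}$$
*The terms in $w$ are absent if no observation is exceptional. The same conclusions hold, without these terms, when $K_h$ is replaced by $\tilde K$.*

*Proof.* By Lemma 2,
$$\|\nabla L(0)-m_y\otimes\bar z\|\lesssim M/\sqrt n.\tag{S9}$$
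For $\Delta\in\mathcal D$, write $\nabla^2\ell_y(\Delta z_i,\varepsilon_i)=G+W_i+E_i$, where $\|E_i\|\lesssim\|\Delta z_i\|$. Thus $\max_i\|E_i\|\lesssim\eta$ and $n^{-1}\sum_i\|E_i\|^2\lesssim M^2/n$. Bound the contribution of the $W_i$ by (S4), and that of the $E_i$ by Bessel's inequality $\|n^{-1}\sum_iv_i\otimes z_i\|^2\le n^{-1}\sum_i\|v_i\|^2$. For all $D'$ and $v$, we obtain
$$\|\nabla^2L(\Delta)D'-GD'\|\lesssim\eta\|D'\|,\qquad\|\nabla^2L(\Delta)(v\otimes\bar z)-Gv\otimes\bar z\|\lesssim\frac M{\sqrt n}\|v\|.\tag{S10}$$
Omitting observation $j$ contributes only $\tilde O(M^2/n)\|D'\|$ and $\tilde O(M/n)\|v\|$ to these bounds.

In particular, $\nabla^2L\succeq\frac12\|G^{-1}\|^{-1}I$ on $\mathcal D$. For $\|t\|\le M/\sqrt n$, the value of (S7) at $\Delta$ exceeds its value at zero by at least
$$\tfrac14\|G^{-1}\|^{-1}\|\Delta\|^2-\big(\|\nabla L(0)-m_y\otimes\bar z\|+2M/\sqrt n\big)\|\Delta\|.$$
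Choose $m_0$ larger than the sum of the exponents in (S9) and in the bound on $\|G^{-1}\|$, neither of which depends on $m_0$. The display is then positive on the boundary of $\mathcal D$. So (S7) has a unique minimizer on $\mathcal D$, and it is interior. By convexity, it is the unique global solution of (2.2).

Subtracting the two first-order conditions gives
$$\mathcal AD=t\otimes\bar z-\frac{w\otimes z_j}{\|z_j\|^2},\qquad\mathcal A=\int_0^1\nabla^2L(\Delta+sD)\,ds.$$
The operator $\mathcal A$ satisfies (S10), and $\|\mathcal A^{-1}\|\lesssim1$. Hence
$$\mathcal A^{-1}(t\otimes\bar z)=G^{-1}t\otimes\bar z+\tilde O(M/\sqrt n)\|t\|,\qquad\mathcal A^{-1}(w\otimes z_j)=G^{-1}w\otimes z_j+\tilde O(\eta)\|w\|\|z_j\|.$$
Applying these maps to $z$ proves (S8). For the loss $\tilde K$, no observation needs to be removed from $L$. ∎

### S4. Proof of Theorem 1

Existence and uniqueness follow from Lemmas 1 and 3. Fix $x$, and write $\Gamma=\Gamma_n(x)$, $\Lambda=\Lambda(x)$ and $\langle v,v'\rangle_*=\langle v,G^{-1}v'\rangle$. For the indices $F(y)$ and $F(y)+(RT)^{-1}t$, the numerator in (2.3) is $\langle Dz,t\rangle/R$. The denominator is $\{1+o(1)\}\|t\|_*^2/R$ as $t\to0$. We therefore study
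$$\varrho(t)=\langle Dz,t\rangle/\|t\|_*^2 .$$

*Step 1: lower bound.* If no observation is exceptional, (S8) gives $\varrho(t)=1+\tilde O(\eta)$.

Suppose that $j$ is exceptional, so that $G=J(y)$. Put $\alpha=n\omega(d_j)/\|z_j\|^2$. If $\omega(d_j)>0$, the convex function $k$ has a $1/\omega(d_j)$-Lipschitz gradient on $\mathcal V$. Indeed, $\nabla^2K_h(e)\preceq I/\omega(\|e\|)$, and the $j$th residual always has norm at least $d_j$. The standard cocoercivity inequality for convex functions with Lipschitz gradient gives
$$\langle g'-g,Dz_j\rangle\ge\omega(d_j)\|g'-g\|^2.$$
If $\omega(d_j)=0$, this holds by monotonicity of subgradients. In both cases, $\langle w,Dz_j\rangle\ge\alpha\|w\|^2\ge\alpha\lambda(y)\|w\|_*^2$. Using (S8) with $z=z_j$, we get
$$\{1+\alpha\lambda(y)\}\|w\|_*^2\le\langle w,t\rangle_*+\tilde O(\eta)\|w\|_*(\|t\|_*+\|w\|_*).$$
It follows that $\|w\|_*\le2\|t\|_*$, and that $\langle w,t\rangle_*/\|t\|_*^2$ lies within $\tilde O(\eta)$ of the interval $[0,1/\{1+\alpha\lambda(y)\}]$. By (S8),
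$$\varrho(t)=1-\gamma\,\frac{\langle w,t\rangle_*}{\|t\|_*^2}+\tilde O(\eta)\Lambda.\tag{S11}$$
Lemma 1 and (S3) give $|\lambda(y)-\lambda(\Pi\varepsilon_j)|\le C/b$ and $\lambda(\Pi\varepsilon_j)\ge c_0b^{-1/2}$. Since $|\gamma|\le\Lambda$,
$$\left|\frac{\gamma}{1+\alpha\lambda(y)}-\frac{\langle z,z_j\rangle}{\|z_j\|^2+\nu_j}\right|\le C\Lambda b^{-1/2}.\tag{S12}$$

Thus, for every $\tau$ and all $\tau'$ sufficiently near it, the ratio in (2.3) is at least $\mu_0=1-\Gamma-C\Lambda b^{-1/2}$. We also have $\|Dz\|\lesssim\Lambda\|t\|$ at every $y$. As $R$ is locally bounded, $\hat Q_\tau(x)$ is locally Lipschitz in $\tau$. Along any segment $\tau_s=(1-s)\tau_0+s\tau_1$, the continuous function
$$s\mapsto\langle\hat Q_{\tau_s}(x)-\mu_0Q_{\tau_s}(x),\tau_1-\tau_0\rangle$$
has nonnegative lower right Dini derivative, and so is nondecreasing. Hence $\mu_n(x)\ge\mu_0$.

*Step 2: an index that fits a given curve.* Let $j$ attain the maximum defining $\Gamma$. If $d_j>1/b$, then $\Gamma\lesssim M^2/n$. Any extreme $y$ then gives $\mu_n(x)\le1-\Gamma+\tilde O(\eta)$, as required. So assume that $d_j\le1/b$.

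Let $\tilde Q$ be the fit based on $\tilde K$. On the ball $\{y\in\mathcal V:\|y-\Pi\varepsilon_j\|\le1/b\}$, whose points are central, define
$$\Psi(y)=\Pi\varepsilon_j+y-\tilde Q_{F(y)}(x_j).$$
By Lemma 3, $\Psi$ maps this ball into itself. Apply (S8) without the terms in $w$, and with $t=F(y')-F(y)=G(y'-y)+o(\|y'-y\|)$. It gives $\|\Psi(y')-\Psi(y)\|\le\|y'-y\|/2$ for $y'$ sufficiently near $y$. The ball is convex, so $\Psi$ is a contraction.

Let $y$ be its fixed point. Then $j$ is exceptional for $y$, and $\tilde Q_{F(y)}(x_j)=\Pi\varepsilon_j$. This value minimizes both $\tilde K(\cdot-\varepsilon_j)$ and $K_h(\cdot-\varepsilon_j)$ over $\mathcal V$. Consequently, $\tilde Q_{F(y)}$ satisfies the first-order condition of (S7) at $t=0$ with $g=0$, and equals $\hat Q_{F(y)}$.

*Step 3: upper bound.* At this $y$, let $t\to0$. By Step 1, both $w$ and $Dz_j$ are $O(\|t\|)$. If $\omega(d_j)=0$, then eventually $\|g'\|<1$, which forces $Dz_j=0$. Otherwise, the formula for $\nabla K_h$ gives $Dz_j=\{\omega(d_j)+o(1)\}g'$. In either case, $Dz_j=\alpha w+o(\|t\|)$. Combined with (S8) for $z=z_j$, this yields
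$$w=(I+\alpha G)^{-1}t+\tilde O(\eta)\|t\|.$$
Take $t$ in the spectral subspace of $G$ for $[\lambda(y),(1+\eta)\lambda(y)]$, which is nontrivial. If $\alpha=0$, any direction will do. Then (S11) and (S12) give $\mu_n(x)\le1-\Gamma+C\Lambda b^{-1/2}$. This proves (3.1) with $c=\kappa/3$.

*Step 4: the homeomorphism.* Suppose that $\mu_n(x)>0$. Since $J$ is bounded, $\tau\mapsto Q_\tau(x)$ is strongly monotone, and hence so is $\tau\mapsto\hat Q_\tau(x)$. The latter map is therefore injective with a Lipschitz inverse.

Its range is open. Indeed, for small $s>0$ and $q$ near $\hat Q_{\tau_0}(x)$, the map $\tau\mapsto\tau-s\{\hat Q_\tau(x)-q\}$ is a contraction of a small closed ball about $\tau_0$ into itself.

Its range is also closed. If $\hat Q_{\tau_l}(x)$ converges, then $\tau_l$ converges. The points $y_l=F^{-1}(\tau_l)$ are bounded, because Lemma 3 gives $\|\hat Q_{\tau_l}(x)-y_l\|\le\max(1,\|y_l\|)/b$. For any unit $v\in\mathcal V$, (S1) gives
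$$1\ge\langle F(y_l+v),v\rangle\ge\langle\tau_l,v\rangle+c_0(2+\|y_l\|)^{-3}.$$
So the limit of $\tau_l$ belongs to $\mathcal B$. Being open and closed, the range is $\mathcal V$. ∎

### S5. Proofs of Theorems 2–4

*A common reduction.* By affine invariance, take $x_i\sim N(0,I_p)$. Put $\zeta_i=(1,x_i^\top)^\top$ and $\Omega=n^{-1}\sum_{i=1}^n\zeta_i\zeta_i^\top$. Then $\langle z(x_i),z(x_j)\rangle=\zeta_i^\top\Omega^{-1}\zeta_j$, and a second-moment bound gives $\|\Omega-I\|=O_p(p/\sqrt n)=O_p(n^{-3\delta})$. Since $\max_{0\le i\le n}\|x_i\|^2=O_p(p+\log n)$, both A₂ and $\|z(x_0)\|\le M$ hold with probability tending to one. Assumption A₃ holds in all three theorems.

If $p\ge32\log n$, the bound $\mathbb P(\chi_p^2\le p/2)\le e^{-p/16}$ shows that $\min_j\|x_j\|^2\ge p/2$ with probability tending to one. For smaller $p$, we use $\|z_j\|\ge1$. In both cases, $\Lambda(x_0)=O_p(\sqrt{\log n})$. Theorem 1 now gives, for some $c'>0$,
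$$\mu_n(x_0)=1-\max_j\frac{1+\langle x_0,x_j\rangle}{1+\|x_j\|^2+\nu_j}+O_p(n^{-c'}).\tag{S13}$$

If $p\ge\log^2n$, then $\max_j|\langle x_0,x_j\rangle|=O_p(\sqrt{p\log n})=o_p(p)$, so $\mu_n(x_0)\to1$ in probability. This proves Theorems 2 and 3 in that range. Passing to subsequences, we may assume that $p\le\log^2n$. Put
$$S_j=\langle x_0,x_j\rangle-\|x_j\|^2=\|x_0\|^2/4-\|x_j-x_0/2\|^2,\qquad\Xi_n=\min_j(\nu_j-S_j).$$
In Theorems 2 and 4, we have $0\le\nu_j\le Cnh$, so the denominators in (S13) are uniformly $O_p(\log^2n)$. With probability tending to one, therefore,
$$\mu_n(x_0)\text{ has the sign of }\Xi_n\text{ whenever }|\Xi_n|\ge1/\log n.\tag{S14}$$

*Proof of Theorem 2.* If $p$ is constant, then $\Xi_n\to-\|x_0\|^2/4$ in probability, and the claim follows. It remains to treat $p\to\infty$. Let $\pi(s)=\mathbb P(S_1>s\mid x_0)$. We claim that, for every deterministic $s=o(\sqrt p)$,
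$$\log\pi(s)=-c_*p+\frac{\|x_0\|^2-p}{2\varphi}+o_p(\sqrt p).\tag{S15}$$
Since $1+2\varphi=\varphi^3$, Gaussian integration gives
$$\mathcal M:=\mathbb E(e^{\varphi S_1}\mid x_0)=\varphi^{-3p/2}\exp\{\|x_0\|^2/(2\varphi)\}.$$
Markov's inequality yields $\pi(s)\le\mathcal Me^{-\varphi s}$, which is the upper bound in (S15).

Under the law tilted by $e^{\varphi S_1}/\mathcal M$, we have $x_1=\varphi^{-2}x_0+\varphi^{-3/2}Z$ with $Z\sim N(0,I_p)$. Hence
$$S_1=\varphi^{-3}\big(\|x_0\|^2-\|Z\|^2+\varphi^{-3/2}\langle x_0,Z\rangle\big).$$
Fix $K,\epsilon>0$. Uniformly over $|\|x_0\|^2-p|\le K\sqrt p$, the variable $S_1/\sqrt p$ is then asymptotically normal, with bounded mean and a fixed positive variance. The tilted probability of $s<S_1\le\epsilon\sqrt p$ is thus at least some $c(K,\epsilon)>0$. Therefore $\pi(s)\ge c(K,\epsilon)\mathcal Me^{-\varphi\epsilon\sqrt p}$. As $K$ and $\epsilon$ are arbitrary, (S15) follows.

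Put $Z_p=(\|x_0\|^2-p)/\sqrt{2p}$, which is asymptotically standard normal, and $a_n=\sqrt2\,\varphi(\log n-c_*p)/\sqrt p$. Then (S15) reads
$$\log\{n\pi(s)\}=\frac{\sqrt p}{\sqrt2\,\varphi}\,\{a_n+Z_p+o_p(1)\}.$$
It follows that
$$\mathbb P\Big(\max_jS_j>s\Big)=\mathbb E\big[1-\{1-\pi(s)\}^n\big]=\Phi(a_n)+o(1).$$
Apply this with $s=-1$ and with $s=1+Cnh$. We obtain $\mathbb P(\Xi_n\ge1)\ge1-\Phi(a_n)-o(1)$ and $\mathbb P(\Xi_n\le-1)\ge\Phi(a_n)-o(1)$. The theorem follows from (S14). ∎

*Proof of Theorem 3.* By A₁, $\max_j\|\varepsilon_j\|=o_p(n^{\epsilon/6})$. Together with (S1) and $\omega(d_j)\ge\max(d_j,h/2)$, this gives $\min_j\nu_j\ge n^{\epsilon/2}$ with probability tending to one. The numerators in (S13) are uniformly $O_p(\log^2n)$, so $\mu_n(x_0)\to1$ in probability. ∎

*Proof of Theorem 4.* By translation equivariance, assume that $\mathbb E\varepsilon=0$. For $y=Ru$ with $\|u\|=1$, define $T$ by (S2), and let the subscript $\perp$ denote projection orthogonal to $u$. As $R\to\infty$,
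$$R\langle Tv,A(y-e)Tv\rangle=\frac{R\|(y-e)\wedge Tv\|^2}{\|y-e\|^3}=\|v_\perp+\langle u,v\rangle e_\perp\|^2+o(1),$$
uniformly over unit $u,v$ and bounded $e$. By (S5), we may take expectations and obtain
$$R\langle Tv,J(y)Tv\rangle=\|v_\perp\|^2+\langle u,v\rangle^2\,\vartheta(u)+o(1),\qquad\vartheta(u)=\operatorname{tr}\Sigma-\langle u,\Sigma u\rangle.$$
The same function $\vartheta$ governs extreme geometric quantiles in Girard and Stupfler (2017). We have $\vartheta(u)\ge\operatorname{tr}\Sigma-\sigma_1^2>0$ and $\|Tv\|^2=\|v_\perp\|^2+R^2\langle u,v\rangle^2$. Hence, uniformly in $u$,
$$\lambda(Ru)=\{1+o(1)\}\,\vartheta(u)/R^3.\tag{S16}$$

Gaussian concentration gives $\max_j\|\varepsilon_j\|\le\sigma_1\sqrt{2\log n}+O_p(1)$. Let $\phi_1$ be a leading eigenfunction of $\Sigma$. Let $\mathcal J$ be a set of observations, chosen independently of the errors, with $n/|\mathcal J|=O_p(1)$. Then
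$$\max_{j\in\mathcal J}\langle\varepsilon_j,\phi_1\rangle=\{1+o_p(1)\}\,\sigma_1\sqrt{2\log n},$$
so the direction of the maximizing error tends to $\phi_1$. By (S16), and by (S1) for errors of bounded norm,
$$\min_{j\in\mathcal J}\nu_j=\{1+o_p(1)\}\,\frac{nh}2\cdot\frac{\operatorname{tr}\Sigma-\sigma_1^2}{(2\sigma_1^2\log n)^{3/2}}=\frac a4+o_p(1).$$
Apply this to the whole sample and to $\mathcal J=\{j:\|x_j-x_0/2\|\le\epsilon\}$, and then let $\epsilon\downarrow0$. We find that $\Xi_n\to(a-\|x_0\|^2)/4$ in probability. Since $\|x_0\|^2\sim\chi_p^2$, the theorem follows from (S14). ∎
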